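\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Definition}{Definition}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newcommand\norm[1]{\left\lVert#1\right\rVert}

\begin{document}

\title{The Cost of Switching Between Optimal Demonstrations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A feedback controller can be built from stored optimal trajectories by repeatedly switching to the nearest one and tracking it. We determine how much cost these switches can waste when the optimal feedback is discontinuous. We consider control-affine systems with unconstrained inputs, quadratic input cost, and a semiconcave value function. Suppose that each selected trajectory starts within distance $h$ of the state, and that switches are at least $\tau\geq h$ apart. The classical argument bounds the loss on a finite horizon by $O(h/\tau)$. We prove the bound $O(h+(h/\tau)^\kappa)$, where $\kappa=2$ if a controllability index $\nu$ of the trajectories equals one, and $\kappa=(2\nu-1)/(2\nu-2)$ if $2\le\nu<\infty$. For every finite $\nu$, there is a problem for which this exponent is best possible. For time-energy optimal control of the harmonic oscillator with LQR tracking and small $h/\tau$, the worst-case loss is exactly of order $h+(h/\tau)^{3/2}$.
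\end{abstract}

\section{Introduction}

In this paper, we quantify the performance of the switching control laws of Fejlek and Ratschan~\cite{FR}. Such a law stores finitely many trajectories, called demonstrations. It tracks the one that starts closest to the current state, and after a short time it chooses again. If the demonstrations depend continuously on their initial states and are mutually consistent, the law inherits their cost in the limit of dense sampling~\cite[Corollary~1]{FR}.

The demonstrations whose cost one would most like to inherit are optimal ones, and these often fail to be continuous. A hanging pendulum, for instance, can be swung up optimally in two ways~\cite{HY}. Near such a state, the controller may keep changing its mind. We therefore ask: \emph{how fast may one switch between optimal demonstrations, and what does it cost to switch faster?}

Let $h$ bound the distance to each newly selected demonstration, and let $\tau\ge h$ be the minimal time between switches. We assume control-affine dynamics, unconstrained inputs with quadratic cost, and a semiconcave value function. We prove that the loss on a finite horizon is
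\begin{equation}
\label{eq:kappa}
O\bigl(h+(h/\tau)^{\kappa}\bigr),\qquad
\kappa=\begin{cases}2, & \nu=1,\\[2pt] \dfrac{2\nu-1}{2\nu-2}, & 2\le\nu<\infty,\\[6pt] 1,&\nu=\infty,\end{cases}
\end{equation}
where $\nu$ is a controllability index of the linearization along the demonstrations. We assume nothing further about the set where the optimal feedback is discontinuous. Up to an additional term $\tau^2$, the bound also holds for optimal feedback that is sampled with period $\tau$ and measurement error $h$.

We also show that the exponent cannot be improved for any finite $\nu$. For $\nu\geq2$, the lower bound uses the assignment rule and the library format of~\cite{FR}, and every switch goes to a strictly closer demonstration. On the corresponding examples, the worst-case loss is $O(h)$ precisely when $\tau$ is at least of order $h^{1/(2\nu-1)}$. One of them is the harmonic oscillator, where this threshold is $h^{1/3}$.

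Section~\ref{sec:problem} states the problem and reviews earlier work, and Section~\ref{sec:idea} explains the exponent informally. Section~\ref{sec:main} contains the upper and lower bounds, together with two ways to reduce the loss. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes. The proofs are collected in the appendix.

\section{Problem Statement and Related Work}
\label{sec:problem}

We consider the system and running cost
\[
\dot x=F(x,u)=f(x)+B(x)u,\qquad P(x,u)=q(x)+\tfrac12|u|^2,
\]
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, and smooth $f,B,q$. Inputs are piecewise continuous. The task enters only through its value function $V$.

\begin{enumerate}
\item[(\,I\,)] The function $V$ is defined on an open set $\Omega$ and is semiconcave, that is, locally the sum of a concave and a quadratic function. Every trajectory in $\Omega$ satisfies
\begin{equation}
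\label{eq:dp}
V(x(a))\le\int_a^bP(x,u)\,\mathrm dt+V(x(b))\qquad(a\le b).
\end{equation}
\end{enumerate}
Semiconcavity is the usual regularity of value functions~\cite{CS}. It allows the kinks at which optimal feedback jumps. The \emph{loss} of a trajectory is
\[
E(t)=\int_0^tP(x,u)\,\mathrm dt'+V(x(t))-V(x(0)).
\]
This is the excess cost of following the trajectory until time $t$ and acting optimally afterwards. By~\eqref{eq:dp}, it is nonnegative and nondecreasing. Our problem is to find the largest loss that switching can cause, as a function of $h$ and $\tau$.

Libraries of trajectories with linear-quadratic regulator (LQR) tracking are used in LQR-trees~\cite{TMTR,RPT}. Fejlek and Ratschan~\cite{FR} add switching and a reachability certificate. Their optimality result requires a continuous demonstrator, keeps the possible switching instants fixed, and gives no rate.

Selecting a nearby demonstration resembles evaluating a feedback law at a wrongly measured state. Sontag~\cite{Sontag} and Clarke, Ledyaev, Rifford and Stern~\cite{CLRS} showed that discontinuous stabilizing feedback can tolerate errors that are small compared with the sampling period. Clarke, Rifford and Stern~\cite{CRS} treat near-optimal feedback. The underlying argument pays $O(h)$ at every sample, which in our setting gives $E=O(h/\tau)$. We know of no better worst-case bound in the literature. Our contribution is the exact dependence on $\tau$ and its relation to controllability.

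Other approaches change the controller. Patchy feedback~\cite{AB} and hybrid feedback with hysteresis~\cite{PT} prevent chattering by construction, and Kunisch and V\'asquez-Varas~\cite{KV} construct smooth approximate feedback laws. Castellano, Pan and Mallada~\cite{CPM,PCM} select stored inputs by minimizing an upper bound on the cost-to-go. They bound the optimality gap in terms of the covering radius, for discounted discrete-time problems under a contraction condition. Proposition~\ref{prop:remedy}(b) below is a continuous-time relative of that idea. Our main results concern rules that need no cost information.

The upper bound draws on two known principles. Trajectories that have been optimal for some time cannot meet at an angle, as in Mather's graph theorem~\cite{Mather}. And the cost of fast control grows at a rate set by the controllability index~\cite{Seidman}. We combine them into an estimate for trajectories that are only nearly optimal.

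\section{Where Switching Loses Cost}
\label{sec:idea}

This section is informal and is not used in the proofs. Suppose that two optimal trajectories leave the same state, and that their inputs differ by about $t^r$ at time $t$. They belong to two families, separated by a surface on which both families are equally good.

Following one family for a period $\tau$ moves the state away from this surface by about $\tau t^{2r}$. While this distance is below $h$, the nearest demonstration may belong to the other family. Hence the controller can alternate until $t\approx(h/\tau)^{1/(2r)}$. Alternating wastes cost at the rate $t^{2r}$, for a total of $(h/\tau)^{1+1/(2r)}$. Controllability forces $r\le\nu-1$, which gives~\eqref{eq:kappa} for $\nu\geq 2$. So the expensive decisions are those between plans that begin alike and differ only later.

\section{The Cost of Switching}
\label{sec:main}

We first define the index $\nu$ and the switching trajectories. Then we state the bounds.

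\subsection{The Demonstrator}

A \emph{demonstration} is a trajectory $(y,v)$ on $[0,T]$ with continuous input $v$, supplied by a demonstrator. We do not need it to end in a goal set, and we replace continuity of the demonstrator by optimality.

\begin{enumerate}
\item[(\,II\,)] All demonstrations stay in a fixed compact set $X\subset\Omega$ and satisfy~\eqref{eq:dp} with equality.
\end{enumerate}

Let $\partial^+V$ denote the superdifferential of $V$, and let
\[
H(x,p)=q(x)+p\cdot f(x)-\tfrac12|B(x)^\top p|^2 .
\]
The following form of the maximum principle is standard~\cite{CS}.

\begin{Lemma}
\label{lem:costate}
Under (\,I\,) and (\,II\,), each demonstration has a costate $p$ such that, on $[0,T]$,
\[
\dot y=H_p,\quad \dot p=-H_x,\quad v=-B(y)^\top p,\quad H(y,p)=0,\quad p\in\partial^+V(y).
\]
\end{Lemma}

Fix such a costate for every demonstration that the demonstrator can supply. Let $Z$ be the closure of the set of all pairs $(y(t),p(t))$. It is compact, since $V$ is Lipschitz near $X$. Put $A(x,p)=F_x(x,-B(x)^\top p)$. Then $(A,B)$ is the linearization used by LQR tracking. As in the test of Silverman and Meadows~\cite{SM}, define
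\[
B_0=B,\qquad B_{j+1}=AB_j-\dot B_j,
\]
where the dot is the derivative along the vector field $(H_p,-H_x)$.

\begin{Definition}
The \emph{index} $\nu$ is the least positive integer such that the matrix $[\,H_p,B_0,\dots,B_{\nu-1}\,]$ has rank $n$ everywhere on $Z$. If there is none, $\nu=\infty$.
\end{Definition}

The column $H_p=\dot y$ means that we only need controllability transverse to the demonstrations. For a controllable linear system, $\nu$ is at most the usual controllability index.

\subsection{Switching Control}

\begin{Definition}
An \emph{$(h,\tau)$-run} is a trajectory $(x,u)$ together with switching times $0=t_0<t_1<\cdots$ and target demonstrations $(y_k,v_k)$, shifted in time to start at $t_k$, such that
\[
\tau\le t_{k+1}-t_k\le T,\qquad |x(t_k)-y_k(t_k)|\le h .
\]
\end{Definition}

This definition places no other restriction on how the targets and the times are chosen. Between switches, we assume a tracking controller of bounded gain.

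\begin{enumerate}
\item[(\,III\,)] There is a constant $M$ such that $|u-v_k|\le M|x-y_k|$ on $[t_k,t_{k+1})$.
\end{enumerate}

LQR tracking is the law $u=v_k-R^{-1}B(y_k)^\top S(t)(x-y_k)$, where $S$ solves the differential Riccati equation along the target. We take its positive definite weights to be the same for all demonstrations. The eigenvalues of $S$ then lie between two positive constants~\cite[Appendix~A]{FR}, so (\,III\,) holds.

\subsection{Upper Bound}

\begin{Proposition}
\label{prop:upper}
Let (\,I\,)--(\,III\,) hold, let $\kappa$ be given by~\eqref{eq:kappa}, and let $\bar T>0$. There are $C,h_0>0$ such that every $(h,\tau)$-run with $h\le\min\{\tau,h_0\}$ satisfies
\[
E(t)\le C\bigl(h+(h/\tau)^\kappa\bigr)\qquad\text{for } t\le\bar T .
\]
\end{Proposition}

This gives both reachability and a rate of convergence of the cost, for demonstrators that may be discontinuous.

\begin{Corollary}
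\label{cor:reach}
Let (\,I\,)--(\,III\,) hold, let $I\subset\Omega$ be compact, and let $G$ be a closed goal set. Assume that $V\ge0$ and that $q\ge q_0>0$ outside $G$. Suppose that every state of $\Omega\setminus G$ with $V\le\max_IV+1$ is assigned a demonstration that starts within distance $h$, and that the times between switches lie in $[\tau,T]$. If $h/\tau$ is small enough, then the system reaches $G$ from every $x_0\in I$, at a cost of at most $V(x_0)+C(h+(h/\tau)^\kappa)$.
\end{Corollary}

The proof also covers sample-and-hold feedback. There, $y_k(t_k)$ is the measured state and $v_k(t_k)$ is an optimal input for it.

\begin{Corollary}
\label{cor:hold}
Let (\,I\,) and (\,II\,) hold, and let $\bar T>0$. There are $C,\tau_0>0$ such that every $(h,\tau)$-run with $h\le\tau\le\tau_0$, $t_k=k\tau$, and $u\equiv v_k(t_k)$ on $[t_k,t_{k+1})$ satisfies $E(t)\le C(h+\tau^2+(h/\tau)^\kappa)$ for $t\le\bar T$.
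\end{Corollary}

\subsection{Lower Bound with LQR Tracking}

Proposition~\ref{prop:upper} allows an adversary to choose the targets. One might hope that an actual library does better. The stored continuation of the current target stays close to the state, so a new target is chosen only if it is closer still. We show that this does not improve the exponent.

We use the library format of~\cite[Section~5]{FR}. Suppose that from every point of a bounded open set $W$, the demonstrator supplies a trajectory of length $2T$ that satisfies (\,II\,). For a finite set $Y\subset W$, the library $\mathcal T(Y)$ consists of the pieces $[i\tau,i\tau+T]$, $0\le i\tau\le T$, of the trajectories from $Y$. At each time $k\tau$, the controller selects a demonstration in $\mathcal T(Y)$ that minimizes
\begin{equation}
\label{eq:rule}
\norm{x-y(0)}_{S}=\bigl((x-y(0))^\top S\,(x-y(0))\bigr)^{1/2}.
\end{equation}
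Here $S$ is either the initial Riccati matrix of that demonstration, as in~\cite{FR}, or always the identity.

Next, we make the situation of Section~\ref{sec:idea} precise. Suppose that $V=\min\{V_+,V_-\}$ near a point $x^*$, where $V_\pm$ are smooth solutions of $H(x,\nabla V_\pm)=0$. Put
\begin{gather*}
v_\pm=-B^\top\nabla V_\pm,\qquad F_\pm(x)=F(x,v_\pm(x)),\qquad F_0=\tfrac12(F_++F_-),\\
D=V_--V_+,\qquad d=v_+-v_-,
\end{gather*}
and let $\zeta$ be the integral curve of $F_0$ with $\zeta(0)=x^*$.

\begin{Definition}
The point $x^*$ is a \emph{fork of order} $r\ge1$ iff $D(x^*)=0$, $\nabla D(x^*)\ne0$, $F_0(x^*)\ne0$, and $d(\zeta(t))=d_*t^r+O(|t|^{r+1})$ with $d_*\neq0$.
\end{Definition}

\begin{Proposition}
\label{prop:lower}
Let (\,I\,) and (\,II\,) hold, and let $W$ contain a fork of order $r$. There are $c,\eta_0>0$ with the following property. Whenever $\tau\le T$ and $0<h/\tau\le\eta_0$, there are a finite $h$-dense set $Y\subset W$, an initial state in $W$, and a time $t\le T$ such that LQR tracking with rule~\eqref{eq:rule} on $\mathcal T(Y)$ produces an $(h,\tau)$-run on $[0,t)$ with
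\[
E(t)\ge c\bigl(h+(h/\tau)^{1+1/(2r)}\bigr).
\]
At every switch of this run, the new target is strictly closer, in the sense of~\eqref{eq:rule}, than the continuation of the old one.
\end{Proposition}

For $r=\nu-1$, this matches Proposition~\ref{prop:upper}. It also shows that if $h$ and $\tau$ tend to zero at a small fixed ratio, the worst-case loss does not tend to zero.

\subsection{Reducing the Loss}

There are two simple ways to lose less. One is to stay longer with the first target. The other uses the value and the costate of a demonstration, which give the estimate
\begin{equation}
\label{eq:estimate}
\hat V_k(t)=V(y_k(t))+p_k(t)\cdot\bigl(x(t)-y_k(t)\bigr)
\end{equation}
of the cost of continuing with it.

\begin{Proposition}
\label{prop:remedy}
In the setting of Proposition~\ref{prop:upper}, the following hold for $t\le\bar T$.
\begin{enumerate}
\item[(a)] If $2\le\nu<\infty$, then $E(t)\le C\bigl(h+t_1^{3-2\nu}(h/\tau)^2\bigr)$.
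\item[(b)] Drop the lower bound $\tau$, and allow any finite number of switches. Suppose that a switch at $t_k$ occurs only if $\hat V_k(t_k)\le\hat V_{k-1}(t_k)$ or $t_k-t_{k-1}=T$. Then $E(t)\le Ch$, whatever the index.
\end{enumerate}
\end{Proposition}

By part (a), one initial commitment of fixed length raises the exponent to two for every finite index.

\section{Examples}
\label{sec:examples}

In each example, the demonstrations are pieces of optimal trajectories from a bounded set.

\begin{description}
\item[Pendulum and its relatives] Let $x=(w,\dot w,\dots,w^{(\ell-1)})$ with $w\in\mathbb R^m$ and $w^{(\ell)}=g(x)+u$. Here $g$ is smooth, has bounded first and second derivatives, and vanishes at $0$. Let $q$ be a positive definite quadratic form, and let $V$ be the optimal infinite-horizon cost. After rescaling, the pendulum benchmark of~\cite{FR} has this form with $\ell=2$.

\item[Harmonic oscillator] Let $\dot x_1=x_2$, $\dot x_2=-x_1+u$, and $q=1/2$. Let $V$ be the least cost of reaching the origin in free time, on $\Omega=\mathbb R^2\setminus\{0\}$. We take $W$ to be a sufficiently wide annulus around the origin, and $T$ so small that optimal trajectories from $W$ stay away from the origin for time $2T$.

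\item[Integrator chain with a deadline] Let $\ell\ge2$, $\dot s=1$, $w^{(\ell)}=u\in\mathbb R$, and $q=1$. With $\varphi(s)=s^{\ell-1}$, put
\[
z=\sum_{j=0}^{\ell-1}(-1)^j\varphi^{(j)}(s)\,w^{(\ell-1-j)},\qquad V=-s+\frac{s^{2\ell-1}}{4\ell-2}-|z| .
\]
For $s\le1$, this is the least cost of reaching $s=1$ with terminal cost $V|_{s=1}$.

\item[Single integrator with a deadline] Let $\dot s=1$, $\dot w=u\in\mathbb R$, $q=1$, and $T=1$. With $\mathcal A=\{0,1,\frac12,\frac14,\dots\}$, put
\[
V=-s+\min_{a\in\mathcal A}\bigl(\tfrac12a^2(1+s)-aw\bigr).
\]
This has the same interpretation as in the previous example.
\end{description}

\begin{Proposition}
\label{prop:examples}
All four examples satisfy (\,I\,) and (\,II\,). Moreover:
\begin{enumerate}
\item[(a)] The pendulum and its relatives have index at most $\ell$.
\item[(b)] The oscillator has index at most $2$ and a fork of order $1$.
\item[(c)] The integrator chain has index $\ell$ and a fork of order $\ell-1$ at the origin.
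\item[(d)] The single integrator has index $1$. For $\tau\le1/4$ and $0<h/\tau\le1/2$, it has an $(h,\tau)$-run with LQR tracking (identity weights) and $E(1)\ge(h/\tau)^2/64$.
\end{enumerate}
\end{Proposition}

Thus the loss for the pendulum is $O(h+(h/\tau)^{3/2})$, and for the oscillator this order is exact. Parts (c) and (d) show that $\kappa$ is best possible for every finite index.

\section{Conclusion}
\label{sec:conclusion}

Under (\,I\,)--(\,III\,), switched tracking inherits the cost of an optimal demonstrator even when the demonstrator is discontinuous. We have found the best exponent of $h/\tau$ that is valid for all problems of a given finite index. The lower bounds use specially placed demonstrations, and randomly sampled libraries may do better. We have not determined whether the pendulum benchmark itself has a fork, and we have not treated input constraints.

\appendix

\section{Proof of Lemma~\ref{lem:costate}}

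Throughout the appendix, $\eta=h/\tau$. The positive constants $c,C$ may change from line to line. They do not depend on $h$, $\tau$, or the run.

We use two facts repeatedly. First, on each compact subset of $\Omega$, the sets $\partial^+V(y)$ are nonempty and uniformly bounded, and
\begin{equation}
\label{eq:sc}
V(z)\le V(y)+p\cdot(z-y)+C|z-y|^2\qquad\text{for } p\in\partial^+V(y).
\end{equation}
Second, let $(x,u)$ and $(x',u')$ be trajectories on $[a,b]$, and let $\lambda$ solve the adjoint equation
\begin{equation}
\label{eq:adj}
\dot\lambda=-\nabla q(x)-F_x(x,u)^\top\lambda .
\end{equation}
Differentiating $\lambda\cdot(x'-x)$ and expanding $P+\lambda\cdot F$ around $(x,u)$ gives
\begin{multline}
\label{eq:var}
\int_a^b\bigl(P(x',u')-P(x,u)\bigr)+\bigl[\lambda\cdot(x'-x)\bigr]_a^b\\
=\int_a^b\bigl(u+B(x)^\top\lambda\bigr)\cdot(u'-u)+O\Bigl(\int_a^b|x'-x|^2+|u'-u|^2\Bigr).
\end{multline}
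The implied constant depends only on bounds for the states, the inputs, and $\lambda$.

\begin{proof}[Proof of the lemma]
Choose $p(T)\in\partial^+V(y(T))$ and solve~\eqref{eq:adj} backwards along $(y,v)$. Let $w$ be continuous. Consider the trajectory on $[t,T]$ that starts at a point $z$ near $y(t)$ and has input $v+\varepsilon w$. By (\,I\,), (\,II\,), \eqref{eq:sc} at time $T$, and~\eqref{eq:var},
\[
V(z)-V(y(t))\le p(t)\cdot(z-y(t))+\varepsilon\int_t^T(v+B^\top p)\cdot w+O(|z-y(t)|^2+\varepsilon^2).
\]
Taking $\varepsilon=0$ gives $p(t)\in\partial^+V(y(t))$. Taking $z=y(t)$ and both signs of $\varepsilon$ gives $v=-B^\top p$, and hence Hamilton's equations. Finally, for $0<t<T$ and both signs of $\varepsilon$,
\[
-\varepsilon P(y,v)+o(\varepsilon)=V(y(t+\varepsilon))-V(y(t))\le\varepsilon\,p\cdot\dot y+o(\varepsilon).
\]
So $H=P+p\cdot\dot y=0$, and this extends to the endpoints by continuity.
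\end{proof}

In particular, the inputs of demonstrations are uniformly bounded and uniformly Lipschitz in time.

\section{Proof of Proposition~\ref{prop:upper} and Its Corollaries}

\begin{proof}
For small $h$, Assumption (\,III\,) and Gronwall's inequality give
\begin{equation}
\label{eq:slack}
|x-y_k|+|u-v_k|^2\le C\bar h\qquad\text{on }[t_k,t_{k+1}),
\end{equation}
with $\bar h=h$. We will use (\,III\,) only through~\eqref{eq:slack}, for some small $\bar h$ with $h\le\bar h\le2\tau$. In particular, the run stays in a compact neighborhood of $X$ inside $\Omega$. For $k\ge1$, let
\[
\Delta_k=p_k(t_k)-p_{k-1}(t_k).
\]
These jumps are uniformly bounded. The proof has four parts. The first bounds the loss by the jumps, the next two bound each jump by the loss so far, and the last solves the resulting recursion.

\textbf{1.} On $[t_k,t_{k+1})$, put $\hat E(t)=\int_0^tP(x,u)+\hat V_k(t)-V(x(0))$, with $\hat V_k$ from~\eqref{eq:estimate}. Then $\hat E(0)\le Ch$, and $E\le\hat E+C\bar h^2$ by~\eqref{eq:sc}. Apply~\eqref{eq:var} around $(y_k,v_k,p_k)$. Its linear term vanishes, so by (\,II\,) and~\eqref{eq:slack}, the function $\hat E$ grows at a rate of at most $C\bar h$ between switches. Its jump at $t_k$ is
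\begin{align}
\hat V_k-\hat V_{k-1}&=V(y_k)-V(y_{k-1})-p_{k-1}\cdot(y_k-y_{k-1})+\Delta_k\cdot(x-y_k)\notag\\
&\le C\bar h^2+h|\Delta_k|. \label{eq:jump}
\end{align}
There are at most $\bar T/\tau$ switches, and $\bar h^2/\tau\le2\bar h$. Since $E$ is continuous,
\begin{equation}
\label{eq:account}
E(t)\le C_1\bar h+h\sum_{0<t_k<t}|\Delta_k|\qquad(t\le\bar T).
\end{equation}
This proves the case $\nu=\infty$. From now on, $\nu$ is finite.

\textbf{2.} Fix $k\ge1$ with $t:=t_k\le\bar T$. Write $(y^+,p^+)=(y_k,p_k)(t)$ and $(y^-,p^-)=(y_{k-1},p_{k-1})(t)$, and put
\[
\omega=(E(t)+\bar h)^{1/2},\qquad s=\min\{t,s_0\},\qquad J=[t-s,t].
\]
The constant $s_0\le1$ is chosen in Part~3. Let $\lambda^\pm$ solve~\eqref{eq:adj} on $J$ \emph{along the run}, with $\lambda^\pm(t)=p^\pm$. Put $g^\pm=u+B(x)^\top\lambda^\pm$. We claim that
\begin{equation}
\label{eq:grad}
\norm{g^\pm}_{L^2(J)}\le C\omega .
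\end{equation}

Since $|y^\pm-x(t)|\le C\bar h$, inequality~\eqref{eq:sc} implies
\[
V(z)\le V(x(t))+p^\pm\cdot(z-x(t))+C|z-x(t)|^2+C\bar h
\]
for $z$ in a fixed neighborhood of $X$. Start a trajectory $x'$ at $x(t-s)$ with input $u-\varepsilon g^\pm$. The function $g^\pm$ is uniformly bounded, so $x'$ stays in this neighborhood for $\varepsilon$ below a fixed constant. Moreover, $\sup_J|x'-x|\le C\varepsilon\norm{g^\pm}_{L^2}$. Apply~\eqref{eq:dp} to $x'$, then the last display with $z=x'(t)$, and then~\eqref{eq:var}. This gives
\[
0\le E(t)-E(t-s)-(\varepsilon-C\varepsilon^2)\norm{g^\pm}_{L^2}^2+C\bar h .
\]
A small fixed $\varepsilon>0$ yields~\eqref{eq:grad}.

\textbf{3.} We now show that
\begin{equation}
\label{eq:key}
|\Delta_k|\le C\,t_k^{1/2-\nu}\,(E(t_k)+\bar h)^{1/2}.
\end{equation}
The linearization along the run need not be controllable, so we first pass to a smooth curve. Let $(z,\pi)$ solve Hamilton's equations on $J$ with terminal value $(y^+,p^+)\in Z$. For small $s_0$, this solution exists and is uniformly bounded. It need not be optimal.

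The pair $(x,\lambda^+)$ solves the same equations with a forcing term $O(|g^+|)$, and its terminal value differs by at most $h$. By Gronwall's inequality and~\eqref{eq:grad},
\[
\sup_J\bigl(|x-z|+|\lambda^+-\pi|\bigr)\le C\omega,
\quad\text{and hence}\quad
\norm{F_x(x,u)-A(z,\pi)}_{L^1(J)}\le C\omega .
\]
Let $\dot\xi=-A(z,\pi)^\top\xi$ with $\xi(t)=\Delta_k$. The difference $\lambda^+-\lambda^-$ solves this problem with $F_x(x,u)$ in place of $A(z,\pi)$. Therefore $\sup_J|\lambda^+-\lambda^--\xi|\le C\omega$. Since $B(x)^\top(\lambda^+-\lambda^-)=g^+-g^-$, we obtain
\[
\norm{B(z)^\top\xi}_{L^2(J)}\le C\omega .
\]

By the definition of $B_j$, the $j$-th time derivative of $B(z)^\top\xi$ is $(-1)^jB_j^\top\xi$. With $B_j$ evaluated at $(y^+,p^+)$, Taylor's formula gives
\[
(B^\top\xi)(t-\theta)=\sum_{j<\nu}\frac{\theta^j}{j!}B_j^\top\Delta_k+O(\theta^\nu|\Delta_k|)\qquad(0\le\theta\le s).
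\]
Rescale $\theta$ to $[0,1]$ and use the equivalence of norms on polynomials of degree below $\nu$. We get $\sum_{j<\nu}s^{j+1/2}|B_j^\top\Delta_k|\le C\omega+Cs^{\nu+1/2}|\Delta_k|$, and so
\begin{equation}
\label{eq:Bj}
\sum_{j<\nu}|B_j^\top\Delta_k|\le Cs^{1/2-\nu}\omega+Cs|\Delta_k|.
\end{equation}
For the remaining column $H_p$, we use $H(y^\pm,p^\pm)=0$ and $|y^+-y^-|\le C\bar h$. They imply
\[
H_p(y^+,p^+)\cdot\Delta_k+\tfrac12|B_0^\top\Delta_k|^2=H(y^+,p^+)-H(y^+,p^-)=O(\bar h).
\]
Thus $|H_p\cdot\Delta_k|\le C|B_0^\top\Delta_k|+C\omega$. The rank condition holds uniformly on the compact set $Z$, so $|\Delta_k|$ is at most a constant times the right side of~\eqref{eq:Bj}. For small $s_0$, the term $Cs|\Delta_k|$ can be absorbed. Since $s\ge ct_k$, this proves~\eqref{eq:key}.

\textbf{4.} Put $a_k=(C_1+1)\bar h+h\sum_{1\le i<k}|\Delta_i|$. By~\eqref{eq:account}, $E(t_k)+\bar h\le a_k$. Boundedness of the jumps and~\eqref{eq:key} give
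\[
a_{k+1}-a_k\le Ch,\qquad
\sqrt{a_{k+1}}-\sqrt{a_k}\le\frac{h|\Delta_k|}{2\sqrt{a_k}}\le Ch\,t_k^{1/2-\nu}.
\]
Let $j\geq1$. Using the first inequality for $k<j$ and the second for $k\ge j$, we get
\begin{equation}
\label{eq:master}
\sqrt{E(t)}\le C(\bar h+jh)^{1/2}+Ch\sum_{k\ge j,\ t_k<t}t_k^{1/2-\nu}\qquad(t\le\bar T).
\end{equation}
Recall that $t_k\ge k\tau$. If $\nu=1$, take $j=1$. The last term is then at most $Ch\tau^{-1/2}(\bar T/\tau)^{1/2}\le C\eta$.

If $\nu\ge2$, put $t_*=\eta^{1/(2\nu-2)}$ and $j=\lceil t_*/\tau\rceil$. Then $jh\le h+\eta t_*$, and the last term is at most $C\eta(j\tau)^{3/2-\nu}\le C\eta t_*^{3/2-\nu}$. Since $\eta t_*=\eta^2t_*^{3-2\nu}=\eta^\kappa$, in both cases $E(t)\le C(\bar h+\eta^\kappa)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:reach}]
Take $\bar T=(\max_IV+2)/q_0$. Since $h\le\eta T$, the bound of Proposition~\ref{prop:upper} applies and is at most $1$ for small $\eta$. Before $G$ is reached and up to time $\bar T$, we have
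\[
V(x(t))+q_0t\le V(x_0)+E(t)\le\max\nolimits_IV+1.
\]
This follows by induction over the switches, since the inequality ensures that the next target starts within distance $h$. It fails at $t=\bar T$, so $G$ is reached by then. The cost until arrival is at most $V(x_0)+E(t)$ because $V\ge0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hold}]
The inputs $v_k$ are uniformly Lipschitz. Hence $|u-v_k|\le C\tau$ and $|x-y_k|\le C(h+\tau^2)$. So~\eqref{eq:slack} holds with $\bar h=h+\tau^2\le2\tau$, and the proof of the proposition applies.
\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}

\begin{proof}
Here $o(\cdot)$ refers to $\eta\to0$, uniformly in $\tau\le T$. Note that $h\le\eta T$. We call the initial state of a demonstration in the library a \emph{sample}, and we call the quantity~\eqref{eq:rule} its \emph{$S$-distance} from $x$. The proof has five parts. We first construct a dense library that leaves a narrow gap around $D=0$. Then we place further demonstrations in that gap.

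\textbf{1.} The equations $H(x,\nabla V_\pm)=0$ can be written as
\begin{equation}
\label{eq:square}
P(x,u)+\nabla V_\pm\cdot F(x,u)=\tfrac12|u-v_\pm|^2 .
\end{equation}
Their difference gives
\begin{equation}
\label{eq:Ddot}
\nabla D\cdot F(x,u)=d\cdot\bigl(u-\tfrac12(v_++v_-)\bigr).
\end{equation}
In particular, $\nabla D\cdot F_\pm=\pm|d|^2/2$ and $D(\zeta(t))=0$. Their mean, together with $V=(V_++V_--|D|)/2$, shows that a trajectory near $x^*$ with $D(x(0))=0$ satisfies
\begin{equation}
\label{eq:lossid}
E(t)\ge\tfrac18\int_0^t|d(x)|^2-\tfrac12|D(x(t))| .
\end{equation}

Since $d(x^*)=0$, we have $F_\pm(x^*)=F_0(x^*)\ne0$. Let $e$ be the unit vector in this direction. Choose a small closed ball $N\subset W$ around $x^*$ near which $V=\min\{V_+,V_-\}$, $|\nabla D|\ge c$, and $e\cdot F_\pm\ge c$.

Consider an arc of an optimal trajectory in $N$, and choose a sign $\sigma$ with $V=V_\sigma$ at its endpoint. Integrating~\eqref{eq:square} and using $V\le V_\sigma$ shows that $v=v_\sigma$ and $V=V_\sigma$ on the whole arc. So the arc follows $F_\sigma$, and $|D|=\sigma D$ grows along it at the rate $|d|^2/2$. Also, its points at times $t,t'$ are at least $c|t-t'|$ apart.

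The integral of $|d|^2$ along a short backward $F_\sigma$-curve from $x^*$ is positive. Otherwise this curve would coincide with $\zeta$, and $d\circ\zeta$ would vanish on an interval ending at $0$. By continuity, there are a smaller ball $N'$ around $x^*$ and $c_0>0$ such that every optimal arc in $N$ from $\partial N$ to $N'$ ends with $|D|\ge c_0$.

Take a finite $h/2$-dense subset of $W$ and a small constant $c_1>0$. Move each of its points in $N$ with $|D|<c_1h$ by the distance $h/2$ in the direction of $\nabla D$. The resulting set $Y_0\subset W$ is $h$-dense, and $|D|\ge c_1h$ on $Y_0\cap N$.

Call a sample \emph{remote} if it lies outside $N'$ or has $|D|\ge c_1h$. For small $h$, all samples of $\mathcal T(Y_0)$ are remote. So is every sample on a trajectory that has previously been outside $N$.

\textbf{2.} We first obtain a loss of $ch$. Fix a point $x'$ on $\zeta$, in the interior of $N'$, with $d(x')\neq0$. For a small constant $\varepsilon'>0$, put
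\[
x(0)=x'-\varepsilon'h\nabla D(x'),\qquad y'=x'+\varepsilon'h\nabla D(x'),\qquad Y=Y_0\cup\{y'\}.
\]
The distance from $x(0)$ to $y'$ is $O(\varepsilon'h)$. Remote samples are at distance at least $ch$, with $c$ independent of $\varepsilon'$. All other samples are at distance at least $c\tau$. So the rule selects $y'$, where $D>0$.

By~\eqref{eq:Ddot}, $D(x)$ then increases at a rate of at least $c$ while $x$ is near $x'$. It reaches zero at a time $t=O(h)<\tau$. By~\eqref{eq:square},
\[
E(t)\ge V_+(x(0))-V(x(0))=|D(x(0))|\ge ch .
\]

\textbf{3.} Next we construct an alternating run. A demonstration starting at $y\in N$ with $\sigma D(y)>0$ has initial costate $\nabla V_\sigma(y)$. Gronwall's inequality, applied to Hamilton's equations and to the Riccati equation, shows that its matrix $S=S_\sigma(y)$ is a Lipschitz function of $y$. Let $S_\sigma^*$ be its limit at $x^*$. Put
\[
\mu_\sigma=\max\{\sigma\nabla D(x^*)\cdot z:\norm{z}_{S_\sigma^*}=1\},\qquad\mu=\min\{\mu_+,\mu_-\}>0,
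\]
and let $n_\sigma$ be the maximizer. Let $\rho=\varepsilon h$. We fix $\varepsilon>0$ so small that, for small $h$:
\begin{itemize}
\item $S$-distance at most $\rho$ implies Euclidean distance at most $h$;
\item every remote sample has $S$-distance greater than $\rho$ from every state $x$ close to $x^*$ with $|D(x)|\le\mu\rho$.
\end{itemize}

Let $\beta>0$ be a small constant, to be fixed below. The constants in $O(\cdot)$ do not depend on $\beta$. Let $s>0$ be the least number for which $\delta=|d(\zeta(s))|$ satisfies
\[
\tau\delta^2=\beta\rho .
\]
Then $\delta^2=\beta\varepsilon\eta$ and $\delta=(|d_*|+o(1))s^r$. So $s$ is of order $\eta^{1/(2r)}$, and we have $\rho=o(\delta)$ and $\rho=o(\tau)$.

Fix $\vartheta>0$ with $(1+2\vartheta)^{2r}\le1.05$, and let $K$ be the largest even integer with $K\tau\le\vartheta s$. If $K=0$, then $\eta^{1+1/(2r)}\le C\eta\tau=Ch$, and Part~2 proves the proposition. So assume $K\ge2$. With $t_k=k\tau$, we then have
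\begin{equation}
\label{eq:tK}
t_K\ge\max\{2\tau,\vartheta s/2\}.
\end{equation}

Put $x(0)=\zeta(s)$, $\sigma_k=(-1)^k$, and $\rho_k=(1-\Lambda t_k)\rho$. The constant $\Lambda$ is fixed in Part~4, and $\rho_k=(1+o(1))\rho$. For $k<K$, we will choose a target with
\begin{equation}
\label{eq:target}
\begin{gathered}
y_k(t_k)=x(t_k)+l_kn_{\sigma_k},\qquad l_k=(1+o(1))\rho,\\
\sigma_kD(y_k(t_k))>0,\qquad\norm{x(t_k)-y_k(t_k)}_S=\rho_k,
\end{gathered}
\end{equation}
and track it on $[t_k,t_{k+1})$.

Suppose that this has been done for all $j<k$. Consider the curve $x$ on $[0,t_k]$ and the curves $y_j$ on $[t_j,2\vartheta s]$. All of them stay within $o(1)$ of $x^*$. On the $j$-th interval, $u=v_{\sigma_j}(x)+O(\rho)$. So each of these curves solves $\dot z=F_0(z)+O(|d(z)|+\rho)$. Gronwall's inequality, applied first to $x$ and then to $y_j$, shows that they stay within $O(\rho+\delta s)=o(\delta)$ of $\zeta(s+t)$. By the choice of $\vartheta$,
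\begin{equation}
\label{eq:d}
0.9\,\delta^2\le|d|^2\le1.1\,\delta^2\qquad\text{on all these curves.}
\end{equation}
By~\eqref{eq:Ddot}, on the $j$-th interval,
\begin{equation}
\label{eq:Dx}
\tfrac{\mathrm d}{\mathrm dt}D(x)=\tfrac12\sigma_j|d(x)|^2+O(\delta\rho).
\end{equation}

The time derivative of $d(x(t))$ differs from that of $d(\zeta(s+t))$ by $O(\delta)$, so it is $O(\delta/s)$. Hence $|d(x(t))|^2$ has Lipschitz constant $O(\delta^2/s)$. Since the signs in~\eqref{eq:Dx} alternate, two consecutive intervals change $D(x)$ by $O(\tau^2\delta^2/s+\tau\delta\rho)$. Summing over at most $s/\tau$ pairs and possibly one further interval gives
\[
|D(x(t_k))|\le C_2\tau\delta^2+o(\rho)=(C_2\beta+o(1))\rho .
\]
Fix $\beta$ with $C_2\beta\le\mu/4$. Then $|D(x(t_k))|\le\mu\rho/2$.

For $3\rho/4\le l\le2\rho$, the point $x(t_k)+ln_{\sigma_k}$ therefore has $\sigma_kD>0$. Its $S$-distance from $x(t_k)$ is continuous in $l$ and equals $(1+o(1))l$. The intermediate value theorem gives~\eqref{eq:target}. All estimates are uniform in $k$, so the induction is complete.

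\textbf{4.} Let $Y=Y_0\cup\{y_k(t_k):k<K\}$. We show that rule~\eqref{eq:rule} produces exactly this run. For this, we check that every sample other than $y_k(t_k)$ has $S$-distance greater than $\rho_k$ from $x(t_k)$. For remote samples, this holds by the choice of $\varepsilon$. The others have the form $y_j(t_i)$ with $i\ge j$, where $y_j$ stays in $N$ on $[t_j,t_i]$.

\emph{Case $j\ge k$.} Both $x$ and $y_j$ advance in the direction $e$. So $e\cdot(y_j(t_i)-x(t_k))\ge c(t_i-t_k)-O(\rho)$. As $\rho=o(\tau)$, the claim follows unless $i=j=k$.

\emph{Case $j=k-1$.} We have $|y_{k-1}(t_k)-x(t_k)|=O(\rho)$, so samples with $i\ne k$ are at distance at least $c\tau-O(\rho)$. Now let $i=k$. During one interval, the tracking error changes by $O(\rho\tau)$, and the matrix $S_{\sigma_{k-1}}(y_{k-1})$ changes by $O(\tau)$. So the $S$-distance is at least $\rho_{k-1}-C_3\rho\tau$, with $C_3$ independent of $\Lambda$. This exceeds $\rho_k$ once we fix $\Lambda>C_3$.

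\emph{Case $j\le k-2$.} Put $g(t)=\sigma_j\bigl(D(y_j(t))-D(x(t))\bigr)$. By~\eqref{eq:target}, $g(t_j)=(\mu_{\sigma_j}+o(1))\rho$. By~\eqref{eq:d} and~\eqref{eq:Dx},
\[
\dot g\ge\begin{cases}(0.9-o(1))\,\delta^2&\text{on intervals with sign }-\sigma_j,\\
-(0.1+o(1))\,\delta^2&\text{on intervals with sign }\sigma_j.\end{cases}
\]
At least one third of the intervals between $t_j$ and $t_k$ are of the first kind. Hence $g(t_k)\ge g(t_j)+0.22\,\delta^2(t_k-t_j)$.

Suppose that $y_j(t_i)$ has $S$-distance at most $\rho$ from $x(t_k)$. Gronwall's inequality gives $|y_j(t_k)-x(t_k)|=O(\rho+\delta(t_k-t_j))$, and therefore $|t_i-t_k|=o(t_k-t_j)$. In particular, $t_i\le2\vartheta s$. By~\eqref{eq:d}, $D(y_j(t_i))-D(y_j(t_k))=o(\delta^2(t_k-t_j))$. Since $\delta^2(t_k-t_j)\ge2\beta\rho$, we obtain
\[
\sigma_j\bigl(D(y_j(t_i))-D(x(t_k))\bigr)\ge(\mu_{\sigma_j}+0.4\,\beta-o(1))\rho .
\]
But by the definition of $\mu_{\sigma_j}$, the left side is at most $(\mu_{\sigma_j}+o(1))\rho$. This is a contradiction.

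\textbf{5.} By~\eqref{eq:d} and~\eqref{eq:Dx}, each pair of consecutive intervals changes $D(x)$ by at most $(0.1+o(1))\tau\delta^2$. Since $K$ is even, \eqref{eq:lossid} gives
\[
E(t_K)\ge\Bigl(\frac{0.9}{8}-\frac{0.1}{4}-o(1)\Bigr)\delta^2t_K\ge c\,\eta\,t_K .
\]
By~\eqref{eq:tK}, this is at least $c(h+\eta^{1+1/(2r)})$. Finally, $t_K\le\vartheta s\le T$ for small $\eta$.
\end{proof}

\section{Proof of Proposition~\ref{prop:remedy}}

\begin{proof}
(a) Use~\eqref{eq:master} with $j=1$ and $t_k\ge t_1+(k-1)\tau$. Comparison with an integral bounds its last term by $Cht_1^{1/2-\nu}+C\eta t_1^{3/2-\nu}$. Since $h\le\eta t_1$, the claim follows.

(b) Return to Part~1 of the proof of Proposition~\ref{prop:upper}. The bounds on $\hat E(0)$, on $E-\hat E$, and on the growth between switches do not involve $\tau$. By hypothesis, $\hat E$ can jump upwards only after an interval of length $T$. This happens at most $\bar T/T$ times, and each such jump is at most $Ch$ by~\eqref{eq:jump}.
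\end{proof}

\section{Proof of Proposition~\ref{prop:examples}}

\begin{proof}
\textbf{(a)} Inequality~\eqref{eq:dp} follows by concatenating trajectories. Choose a linear feedback $L$ that stabilizes $w^{(\ell)}=u$, with closed-loop matrix $A_L$. If $(y,v)$ is a trajectory of finite cost, then so is
\[
x=y+e^{tA_L}z,\qquad u=v+g(y)-g(x)+Le^{tA_L}z
\]
for every $z\in\mathbb R^n$. Its cost is a $C^2$ function of $z$, with Hessian bounded by $C(1+|z|+\norm{v}_{L^2})$. Taking $(y,v)=0$ gives $V(z)\le C|z|^2$. On any ball, $V$ is therefore an infimum of functions with uniformly bounded Hessians, and so it is semiconcave.

Along any trajectory, the cost bounds $y$, $v$ and $\dot y$ in $L^2$, and hence it bounds $y$ uniformly. A minimizing sequence thus has a subsequence with locally uniformly convergent states and weakly convergent inputs. Its limit is optimal by lower semicontinuity. Since $B$ is constant, the derivation of $v=-B^\top p$ in Lemma~\ref{lem:costate} applies to $L^2$ inputs, so optimal inputs are continuous. This proves (\,II\,).

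By induction, $B_j$ has an identity block in position $\ell-j$ and zero blocks above it, for $j<\ell$. So $[B_0,\dots,B_{\ell-1}]$ has full rank.

\textbf{(b)} The index is at most $2$, since $[B,AB]$ is invertible. Let $b(t)=(-\sin t,\cos t)^\top$ and $\Gamma(\theta)=\int_0^\theta bb^\top$. The cheapest way from $x$ to the origin in time $\theta$ has input $-b(t)\cdot\Gamma(\theta)^{-1}x$ and cost
\[
J(x,\theta)=\tfrac12\theta+\tfrac12x^\top\Gamma(\theta)^{-1}x\ \ge\ \tfrac12\theta+\frac{|x|^2}{2\theta}.
\]
So $V=\min_\theta J$, and locally in $\Omega$ we may restrict $\theta$ to a compact interval. This gives (\,I\,), and (\,II\,) for small $T$.

We look for a fork at $x=(a,0)$ with $0<a\le3.5$. Put
\[
w=\frac{\sin\theta}{\theta},\qquad\chi=\frac{2|w|}{1-w^2},\qquad\psi=\frac{2(\theta+\sin\theta\cos\theta)}{\theta^2-\sin^2\theta}.
\]
Direct computation gives $\psi'=-\chi^2$ and
\begin{equation}
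\label{eq:osc}
\Gamma^{-1}x=a\Bigl(\psi,\frac{2w^2}{1-w^2}\Bigr)^{\!\top},\qquad 2J=\theta+a^2\psi,\qquad 2J_\theta=1-a^2\chi^2 .
\end{equation}

The function $\chi$ increases with $|w|$, and the critical points of $w$ solve $\tan\theta=\theta$. On $(0,\pi)$, $|w|$ decreases from $1$ to $0$ without a critical point. On $(\pi,2\pi)$, it has a single critical point, which is its maximum. All later critical points exceed $7.5$. So for $\theta\ge2\pi$ we have $|w|<1/7.5$ and $a\chi<0.96$.

It follows that $J$ has one local minimizer $\theta_+\in(0,\pi)$, at most one local minimizer $\theta_-\in(\pi,2\pi)$, and no others. Both are nondegenerate, because a zero of $J_\theta$ at the maximum of $|w|$ is not a local minimizer.

For small $a$, the minimum of $J$ over $(0,\pi]$ is below $\pi/2$, and hence below the minimum over $[\pi,2\pi]$. For $a=3.5$, we have $w(2.5)>0.2$ and so $\theta_+>2.5$. Since $\psi$ decreases, $\psi(\pi)=2/\pi$, and $\psi(2\pi)=1/\pi$,
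\[
2J(x,\theta_+)\ge2.5+\frac{2a^2}{\pi}>10.29,\qquad 2J(x,2\pi)=2\pi+\frac{a^2}{\pi}<10.19 .
\]
Hence the two minima agree for some $a\in(0,3.5)$. At this point $x^*=(a,0)$, the global minimizers are exactly $\theta_+$ and $\theta_-$.

By the implicit function theorem, $V=\min\{V_+,V_-\}$ near $x^*$, where $V_\pm(x)=J(x,\theta_\pm(x))$ is smooth and $\nabla V_\pm=\Gamma(\theta_\pm)^{-1}x$. The Hamiltonian is constant along the corresponding extremal, and on arrival it equals $(1-u^2)/2=J_\theta=0$. Thus $H(x,\nabla V_\pm)=0$.

At $x^*$, both minimizers satisfy $a\chi=1$, so they have the same value of $w^2$. By~\eqref{eq:osc}, $\partial_2V_+=\partial_2V_->0$ there. Consequently,
\[
F_0(x^*)=(0,-a-\partial_2V_+)\neq0,\qquad \partial_1D(x^*)=a\bigl(\psi(\theta_-)-\psi(\theta_+)\bigr)\neq0 .
\]
Here $d=\partial_2D$. Differentiating $D(\zeta(t))=0$ gives $\zeta_2\,\partial_1D+\dot\zeta_2\,d=0$. Since $\zeta_2(0)=0$ and $\dot\zeta_2(0)\neq0$, we conclude that $d(\zeta(t))=-\partial_1D(x^*)\,t+O(t^2)$. So $x^*$ is a fork of order $1$.

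\textbf{(c)} The derivative of $z$ telescopes to $\dot z=\varphi u$. Put $V_\pm=-s+s^{2\ell-1}/(4\ell-2)\mp z$. Along any trajectory, $P+\dot V_\pm=\frac12(u\mp\varphi)^2$. Hence $H(x,\nabla V_\pm)=0$, and $V=\min\{V_+,V_-\}$ satisfies (\,I\,). If $\pm z\ge0$ initially, the input $\pm\varphi$ preserves this inequality and gives equality in~\eqref{eq:dp}. This proves (\,II\,).

We have $D=2z$ and $d=2s^{\ell-1}$. At the origin, $\partial_wD=\pm2(\ell-1)!$, and $F_0$ is the unit vector in the direction of $s$. So the origin is a fork of order $\ell-1$. The columns $B_0,\dots,B_{\ell-1}$ span the coordinates of the chain, and $H_p$ has $s$-component $1$. As $n=\ell+1$, the index is exactly $\ell$.

\textbf{(d)} Let $V_a=-s+\frac12a^2(1+s)-aw$. Then $P+\dot V_a=\frac12(u-a)^2$, and $V=\min_aV_a$ is concave. A value $a$ that is minimizing initially stays minimizing under the constant input $a$. This gives (\,I\,) and (\,II\,). The columns $H_p=(1,a)^\top$ and $B=(0,1)^\top$ give index $1$.

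Choose a power of two $\alpha$ with $\eta/4<\alpha\le\eta/2$, and put $z=w-3\alpha(1+s)$. For $s\ge0$, the minimizing $a$ is the point of $\mathcal A$ nearest to $w/(1+s)$. So it is $4\alpha$ for $0<z\le\alpha$, and $2\alpha$ for $-\alpha\le z<0$. Note that $h\le\alpha$ and $\tau(\alpha+h)<h$.

Start at $s=z=0$, and at $t_k=k\tau$ select the demonstration from $x(t_k)+(0,(-1)^kh)$. With identity weights, the LQR gain is $(0,1)$. By induction, the $k$-th target has input $3\alpha+(-1)^k\alpha$, and
\[
\dot z=(-1)^k\bigl(\alpha+he^{-(t-t_k)}\bigr)\qquad\text{on }[t_k,t_{k+1}).
\]
Indeed, this equation gives $z(t_k)=0$ for even $k$ and $0<z(t_k)<h$ for odd $k$, which places the next target on the required side. Choose an even $k$ with $t_k\in[\frac12,1]$. Inequality~\eqref{eq:lossid}, with $V_+=V_{4\alpha}$, $V_-=V_{2\alpha}$ and $d=2\alpha$, gives
\[
E(1)\ge E(t_k)\ge\tfrac12\alpha^2t_k\ge\eta^2/64. \qedhere
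\]
\end{proof}

\end{document}
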